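# Manipulation with Incomplete Votes When the Coalition Moves Last

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Misra and Narahari studied manipulators who know only a partial order for each other voter. Their Weak Manipulation problem asks for ballots that succeed in some extension of the partial votes, and their Strong Manipulation problem asks for ballots that succeed in every extension. We study the remaining order of quantifiers. In the Adaptive Manipulation (AM) problem, the coalition will see the complete votes before casting its own, and wants to know in advance whether it is sure to succeed.

We work with unique winners, and the coalition size is part of the input unless stated otherwise. Write score vectors as coprime integers ending in $0$, and call a scoring rule *tame* if each of its vectors has second entry at most $1$, or has second entry $2$ and exactly one odd entry. We prove that AM is coNP-hard for every pure scoring rule that is not tame, and for every scoring rule whose number of positive entries grows polynomially. For pure rules with boundedly many positive entries we obtain a dichotomy: AM is in P if the rule is tame, and coNP-complete otherwise. Thus $k$-approval and $(4,2,1,0,\dots,0)$ are easy, while veto and $(3,2,1,0,\dots,0)$ are hard. With one manipulator, AM is coNP-complete for Borda, Bucklin, maximin and Copeland. With an unrestricted coalition it is $\Pi_2^p$-complete for maximin and Copeland.

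## 1 Introduction

A group that wants to elect a particular candidate may have to commit to the attempt before it has to vote. For instance, it may nominate the candidate on the basis of incomplete polls, and later vote last in an open roll call. Such a group can choose its ballots after seeing the others. At nomination time, it needs to know that suitable ballots will exist, however the other votes turn out. This paper studies how hard that is to decide.

### 1.1 Background

Bartholdi, Tovey and Trick [1] proposed computational hardness as a defence against strategic voting. In the Coalitional Manipulation (CM) problem [5], the other votes are known, and one asks whether a coalition can make a given candidate win. CM is easy for plurality, veto, $k$-approval, $k$-veto and Bucklin [15, 21]. With one manipulator, it is also easy for all scoring rules, maximin and Copeland [1].

Dey, Misra and Narahari [7] replaced the known votes by partial orders and introduced Weak Manipulation (WM) and Strong Manipulation (SM). Their later paper [8] calls an extension of the partial votes *viable* if it is a yes-instance of CM. It adds Opportunistic Manipulation, which asks for one set of ballots that succeeds in all viable extensions.

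### 1.2 Motivation

WM asks whether some extension is viable. We ask whether *every* extension is viable, and call this Adaptive Manipulation (AM).

This is a weaker requirement than SM. Take the veto rule with candidates $a,b,c$ and one manipulator who supports $c$. Suppose that there is one other voter, known only to rank $c$ first. That voter vetoes $a$ or $b$, and the manipulator elects $c$ by vetoing the other. No single ballot works in both cases.

The two problems also differ computationally. Under a scoring rule, SM depends only on the worst extension for each rival taken separately. AM depends on which rivals can be dangerous at the same time. It also depends on how many points the coalition can give each rival without harm, and this brings in the arithmetic of the score vector.

### 1.3 Related Work and Contributions

The difference between AM and SM is a coalitional version of the difference between *de dicto* and *de re* knowledge of a manipulation. Van Ditmarsch, Lang and Saffidine [9] drew that distinction in epistemic logic. It is observed in [8] that SM can succeed only when all extensions are viable, but we know of no earlier study of the complexity of this condition. Conitzer, Walsh and Xia [6] study dominating manipulation, where one ballot again has to serve in all extensions. The order of play has been studied for control [11] and for online manipulation [14], where the votes still to be cast are unconstrained.

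For scoring rules, Necessary Winner is always in P [20]. Possible Winner is in P for plurality and veto, and is NP-complete for the other pure rules [3, 4]. Imber and Kimelfeld [16] show that finding a candidate's worst possible rank is NP-hard for every scoring rule. Hemaspaandra and Schnoor [15] show that CM is in P whenever the rule has boundedly many different coefficients.

The boundary for AM differs from all of these. Write score vectors as coprime integers ending in $0$, and call the number of positive entries the *width*. The tame vectors are

$$
(a,1,\dots,1,0,\dots,0),\qquad (a,2,\dots,2,0,\dots,0)\ \ (a\text{ odd}),\qquad (a,2,\dots,2,1,0,\dots,0)\ \ (a\text{ even}).
$$

With $m$ candidates and the coalition size in the input, we prove the following.

* AM is coNP-hard if the width is at least $m^{\varepsilon}$, for some $\varepsilon>0$ and all large $m$ (Theorem 1).
* AM is coNP-hard for every pure rule that is not tame, even if its coefficients grow exponentially (Theorem 2).
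* For tame rules, AM is solvable in time $m^{O(\text{width})}$ times a polynomial (Theorem 6).

This gives a dichotomy for pure rules of bounded width. Under the Exponential Time Hypothesis, no dichotomy between P and coNP-hard holds for all pure rules (Corollary 1). Table 1 lists our results for the rules considered in [7].

| Rule | WM | SM, $\ell=1$ | SM | **AM, $\ell=1$** | **AM** |
|---|---|---|---|---|---|
| Plurality | P | P | P | P (6) | P (6) |
| $k$-approval | NP-c | P | P | P (6) | P (6) |
| Veto | P | P | P | P (7) | coNP-c (1) |
| $k$-veto | NP-c | P | P | P (7) | coNP-c (1) |
| Borda | NP-c | P | NP-hard | coNP-c (1) | coNP-hard (1) |
| Bucklin | NP-c | P | P | coNP-c (5) | coNP-c (5) |
| Maximin | NP-c | P | NP-hard | coNP-c (3) | $\Pi_2^p$-c (4) |
| Copeland | NP-c | coNP-hard | NP-hard | coNP-c (3) | $\Pi_2^p$-c (4) |

*Table 1. Here $\ell$ is the coalition size, $k\ge2$ is constant, and "-c" means complete. The WM and SM columns are from [7, 8]. Numbers in parentheses refer to our theorems.*

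**Organization.** Sections 2 and 3 give the notation and the problem. Section 4 contains the reductions, Section 5 the algorithms, and Section 6 some open questions.

## 2 Preliminaries

A *vote* is a linear order on the $m$ candidates, and a *partial vote* is a partial order. An *extension* of a list of partial votes replaces each by a linear order containing it. Throughout, "wins" means "is the unique winner".

**Scoring rules.** A scoring rule gives, for every $m$ from some point on, a nonconstant rational vector $\alpha_1\ge\dots\ge\alpha_m$, computable in time polynomial in $m$. Position $i$ of a vote earns $\alpha_i$ points, and the highest total wins. Positive affine transformations do not change the rule. We therefore always use the *normal form*, in which the entries are integers with greatest common divisor $1$ and $\alpha_m=0$. We write $A=\sum_i\alpha_i$. The *width* $\omega=\omega(m)$ is the number of positive entries.

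The $0/1$ vector with $k$ ones defines $k$-approval, and the one with $k$ zeros defines $k$-veto. For $k=1$ these are plurality and veto. Borda uses $(m-1,\dots,1,0)$.

A rule is *pure* [4] if each of its vectors is obtained from the next by deleting one entry and passing to normal form. A vector is *tame* if $\alpha_2\le1$, or if $\alpha_2=2$ and exactly one entry is odd. A rule is tame if all its vectors are.

Inspection of the three shapes in Section 1.3 shows that deleting an entry from a tame vector gives a constant vector or one whose normal form is tame. Hence, if a pure rule is not tame, none of its sufficiently long vectors is tame.

**Other rules.** Let $D(x,y)$ be the number of votes ranking $x$ above $y$ minus the number ranking $y$ above $x$. The *maximin* score of $x$ is $\min_{y\ne x}D(x,y)$. The *Copeland* score of $x$ is the number of $y$ with $D(x,y)>0$. In both cases the highest score wins. The *Bucklin* score of $x$ is the least $L$ such that at least half of the votes rank $x$ in their top $L$, and the lowest score wins. These are the versions used in [7].

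## 3 Problem Formulation

Fix a voting rule.

**Definition 1 (Adaptive Manipulation).** The input is a list $\mathcal P$ of partial votes, a candidate $c$, and a number $\ell\ge1$ of manipulators, written in unary. An extension of $\mathcal P$ is *viable* if some $\ell$ further votes make $c$ win. The question is whether every extension is viable.

A yes-instance of SM is a yes-instance of AM, which in turn is a yes-instance of WM. The definition gives the following upper bounds directly.

**Proposition 1.** *For the rules of Section 2, AM is in $\Pi_2^p$. It is in coNP whenever CM, for the same coalition sizes, is in P.*

The candidates other than $c$ are *rivals*. For a scoring rule, let $s(x)$ be the score of $x$ in a given extension, and define the *lead* over a rival $w$ by
$$g_w=s(c)+\ell\alpha_1-s(w).$$
We also say that $w$ "has lead" $g_w$. The *items* are $\ell$ copies of each of $\alpha_2,\dots,\alpha_\omega$. The next reformulation is known (see [15]).

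**Lemma 1.** *An extension is viable if and only if the items can be distributed among the rivals so that every rival $w$ receives at most $\ell$ items, of total size less than $g_w$. In particular, all leads must be positive.*

*Proof.* We may assume that the manipulators rank $c$ first, which gives necessity. Conversely, take a distribution and pad each rival to exactly $\ell$ items, using $\ell$ zero items for each position after $\omega$. This gives an $\ell$-regular bipartite multigraph between the rivals and the positions $2,\dots,m$. By König's theorem it splits into $\ell$ perfect matchings, which are the required ballots. ∎

## 4 Hardness Results

We first put a standard score-adjustment argument (compare [2]) into the form we need. An *expression* is a combination $\sum_i z_i\alpha_i$ whose integer coefficients $z_i$ are written in unary.

**Lemma 2.** *Suppose we are given partial votes, a reference extension of them, integers $\ell\ge1$ and $j\ge0$ in unary, and expressions $u$ and $\gamma_w$ ($w\ne c$) such that*
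$$\sum_{w\ne c}\gamma_w=\ell(A-\alpha_1)+mu-jA.\tag{1}$$
*Then we can add complete votes in polynomial time so that $g_w=\gamma_w$ for all $w$ in the reference extension.*

*Proof.* For each vote of the reference extension, add its other $m-1$ cyclic shifts. All scores are now equal. Next, take a vote with $c$ first, and add $\ell$ copies of each of its $m-1$ nontrivial cyclic shifts. The leads are now $\ell\alpha_2,\dots,\ell\alpha_m$. Adding $j$ votes with $c$ last lowers their sum by $jA$.

We can transfer $\alpha_i$ points from any candidate $x$ to any other candidate $y$, up to a common increase of all scores. To do so, take all cyclic shifts of a vote with $x$ in position $i$ and $y$ last, and exchange $x$ and $y$ in that one vote. Hence we can transfer any expression.

Transfer $u$ from some rival to $c$. This raises the sum of the leads by $mu$. Now set all leads but one by transfers to or from the remaining rival. By (1), the last lead is also correct. ∎

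We use Lemma 2 in two ways.

* **(A)** Prescribe expressions for all rivals except one, called $d$. Taking $j=0$ and $u$ a polynomially large multiple of $\alpha_1$, we obtain these leads together with $g_d>\ell\alpha_1$.
* **(B)** Suppose that the entries are bounded by a constant. Since they are coprime, every polynomially bounded integer is an expression of polynomial size. Taking $u$ a large multiple of $A$, we can prescribe any polynomially bounded integer leads whose sum is congruent to $\ell(A-\alpha_1)$ modulo $A$.

Most of our reductions start from Vertex Cover: does a graph $G=(V,E)$ with $n$ vertices have a vertex cover of size at most $t$? This is NP-complete even for cubic graphs [13], and we may assume $t\le n-2$.

An *edge vote for $uv$ at position $i$* places $u$ and $v$ in positions $i$ and $i+1$, in undetermined order, and fixes all other positions. Imber and Kimelfeld [16] use such votes to encode vertex covers.

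**Lemma 3.** *Given $(G,t)$ and a score vector with $m\ge n+2$ and $\omega\ge t+3$, we can construct in polynomial time an AM instance for this vector that has a nonviable extension if and only if $G$ has a vertex cover of size at most $t$. If $\alpha_{t+3}>\alpha_{t+4}$, we can take $\ell=1$.*

*Proof.* Pad $G$ with isolated vertices to $m-2$ vertices. The candidates are these vertices, $c$ and $d$. Put $h=m-2-t\ge2$, and let $B_i$ be the sum of the last $i$ entries of the vector. Set
$$\ell=h(h-1),\qquad \tau=(h-1)B_h.$$
The last $h$ entries begin with $\alpha_{t+3}>0$ and end with $0$. Therefore
$$\tau-hB_{h-1}=(h-1)\alpha_{t+3}-B_{h-1}>0.$$

Let $\delta=\alpha_i-\alpha_{i+1}$ be a largest gap between consecutive entries, so that $m\delta>\alpha_1$. For every edge, take $2m\ell$ edge votes at position $i$. By (A), we can arrange that in every extension $g_d>\ell\alpha_1$, and
$$g_v=\tau+\delta\cdot\#\{\text{edge votes in which }v\text{ is the lower endpoint}\}$$
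for each vertex $v$.

Suppose that $G$ has a vertex cover of size at most $t$, and enlarge it to size exactly $t$. In each edge vote, rank an endpoint from the cover lower. The other $h$ vertices then have lead $\tau$. Any $\ell$ ballots give them at least $\ell B_h=h\tau$ points in total, so one of them receives at least $\tau$. This extension is not viable.

Suppose that there is no such cover, and take any extension. Every edge has an endpoint that is lower at least $m\ell$ times, and its lead exceeds $\ell\alpha_1$. These endpoints form a cover, so there are at least $t+1$ of them. The manipulators put $c$ first, followed by $d$ and $t+1$ of these vertices. They rotate the other $h-1$ vertices evenly through the last $h-1$ positions. Each of those receives $hB_{h-1}<\tau$ points, so $c$ wins.

If $\alpha_{t+3}>\alpha_{t+4}$, use $\ell=1$ and $\tau=\alpha_{t+3}$ instead. Among any $h$ rivals, one receives at least $\tau$ from the single ballot, while each of the last $h-1$ positions gives less than $\tau$. Both arguments then apply unchanged. ∎

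**Theorem 1.** *AM is coNP-hard for every scoring rule with $\omega(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. It is coNP-complete for $k$-veto for every constant $k\ge1$, and for Borda with one manipulator.*

*Proof.* Apply Lemma 3 with $m$ a sufficiently large polynomial in $n$. Membership in coNP follows from Proposition 1. ∎

When the width is small, hardness has a different source. A rival's lead may not be a multiple of the item size, so part of it is wasted. The next proof shows that maximizing this waste is hard unless the vector is tame.

**Theorem 2.** *AM is coNP-hard for every pure scoring rule that is not tame.*

*Proof.* By purity, the number of distinct entries is nondecreasing in $m$. So the rule is of one of two types.

* **Type I: this number is bounded.** From some length on, each new entry repeats an old one. The normal forms then use a fixed finite set of integers. Put $b=\alpha_2$, and let $p$ be the number of positions $i\ge2$ with $\alpha_i=b$. For large $m$ the vector is not tame, so $b\ge2$.
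* **Type II: this number is unbounded.** Put $b=\alpha_3$, and let $p$ be the number of positions $i\ge3$ with $\alpha_i=b$. For large $m$, the entries $\alpha_3,\dots,\alpha_m$ take at least four values. Hence some gap $\alpha_i-\alpha_{i+1}$ lies in $(0,b/3]$.

Let $(G,t)$ be a cubic instance of Vertex Cover. We may assume that $n$ exceeds a constant depending on the rule. Put $m=n^6$. As in [4], the reduction inspects the vector of length $m$ before choosing a construction. If $\omega\ge t+3$, it uses Lemma 3. So assume $\omega\le t+2\le n$.

For $g>0$, let
$$\kappa(g)=\lceil g/b\rceil-1.$$
This is the largest number of items of size $b$ whose total is less than $g$.

A *gadget* consists of a set $X$ of rivals, some partial votes, prescribed leads for $X$ in a reference extension, and an integer $\theta\ge0$. The prescribed leads must be expressions of polynomial size, and we require the following.

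1. The scores of candidates outside $X$ do not depend on the extension.
2. We have $|X|=O(n^3)$ and $\theta=O(n^4)$. In every extension, $0<g_x\le O(n)\cdot b$ for all $x\in X$.
3. Some extension has $\sum_{x\in X}\kappa(g_x)\le\theta$ if and only if $G$ has a vertex cover of size at most $t$.

The implied constants depend only on the rule.

**Step 1: a gadget suffices.** Choose $\ell=O(n^4)$ larger than $\theta$ and than every possible $\kappa(g_x)$. Outside $X$, give lead $2b$ to $p\ell-\theta-1$ rivals, and lead $b$ to all other rivals, with the following exceptions.

* In Type I, we have $A=O(n)$. Give lead $1$ or $2$, instead of $b$, to $A$ rivals, chosen so that the congruence in (B) holds.
* In Type II, give one rival $d$ a lead above $\ell\alpha_1$ instead of $b$, using (A).

Since $m=n^6$ and $p\ell\le\omega\ell=O(n^5)$, there are enough rivals, and at least $\omega\ell$ rivals outside $X$ have lead $b$.

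The items smaller than $b$ can always go to these rivals, one each. In Type I, the remaining items are $p\ell$ copies of $b$. In Type II, there are also $\ell$ copies of $\alpha_2\ge b$. The rival $d$ can take these, and it can never take more than $\ell$ items. So in both types, viability is equivalent to the rivals other than $d$ having room for $p\ell$ items of size $b$.

A rival of lead at most $b$ has room for none, a rival of lead $2b$ for one, and $x\in X$ for $\kappa(g_x)$. By Lemma 1, an extension is therefore viable exactly when
$$\sum_{x\in X}\kappa(g_x)+(p\ell-\theta-1)\ge p\ell.$$
By property 3, a nonviable extension exists exactly when $G$ has the required cover.

**Step 2: a gadget for Type II, and for Type I with $b\ge3$.** There is a gap $\delta=\alpha_i-\alpha_{i+1}$ such that $2\delta/b$ is not an integer. In Type II, take a gap in $(0,b/3]$. In Type I, the gaps have greatest common divisor $1$, so if there were no such gap, then $b$ would divide $2$. Write
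$$\delta=qb+\epsilon\eta,\qquad q\in\mathbb Z_{\ge0},\quad \epsilon\in\{1,-1\},\quad 0<\eta<b/2.$$
In both types $q=O(1)$, so $\eta$ is an expression of constant size.

Let $X=V$, and take one edge vote at position $i$ for each edge. In an extension, *charge* each edge to its lower endpoint if $\epsilon=1$, and to its higher endpoint if $\epsilon=-1$. Prescribe the leads so that a vertex with $j\in\{0,1,2,3\}$ charged edges has lead
$$\gamma+\epsilon j\delta=\gamma+j\eta+\epsilon jqb,\qquad\text{where}\quad
\gamma=\begin{cases}(3q+2)b&\text{if }\eta\le b/3,\\ (3q+2)b-3\eta&\text{if }\eta>b/3.\end{cases}$$
These leads are positive and $O(b)$.

If $\eta\le b/3$, the values of $\lceil j\eta/b\rceil$ for $j=0,1,2,3$ are $0,1,1,1$. If $b/3<\eta<b/2$, the values of $\lceil (j-3)\eta/b\rceil$ are $-1,0,0,0$. In either case, $\kappa$ of the lead equals $\kappa(\gamma)+\epsilon jq$, plus one if $j\ge1$. Hence
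$$\sum_{v\in V}\kappa(g_v)=\theta_0+\#\{\text{vertices with a charged edge}\},\qquad \theta_0=n\kappa(\gamma)+\epsilon q|E|.$$
Here $\theta_0\ge0$, because $\kappa(\gamma)\ge3q$ and $|E|=3n/2$.

The vertices with a charged edge form a vertex cover. Conversely, all edges can be charged into any given cover. So $\theta=\theta_0+t$ gives a gadget.

**Step 3: switches for Type I with $b=2$.** The vector is not tame, so it has at least two odd entries. The *flip set* of an extension of a partial vote is the set of candidates whose score parity differs from that in the reference extension. A *switch on $(x_1,x_2,x_3,x_4)$* is a partial vote in which only these four scores can vary, and whose flip sets are
$$\emptyset,\qquad\{x_1,x_2\},\qquad\{x_3,x_4\},\qquad\text{and possibly }\{x_2,x_3\}.$$
We show that switches exist.

Suppose first that two entries equal $1$. Then positions $\omega-1,\dots,\omega+2$ carry the scores $1,1,0,0$. Put the four candidates there, subject only to $x_1\succ x_4$ and $x_3\succ x_2$, and fix all other positions. The two that score are $\{x_1,x_3\}$, $\{x_2,x_3\}$ or $\{x_1,x_4\}$. Taking the first as the reference gives a switch.

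Otherwise the vector is $(a,2,\dots,2,1,0,\dots,0)$ with $a$ odd and $\omega\ge3$. Take a chain of $\omega$ candidates that starts with $x_1$ and ends with $x_3\succ x_4$. Let $x_2$ be incomparable with the whole chain, and fix all other candidates below these. The other $\omega-3$ members of the chain always score $2$. The odd scores go to the following pairs.

| Position of $x_2$ | $1$ | $2,\dots,\omega-1$ | $\omega$ | $\omega+1$ |
|---|---|---|---|---|
| Odd scores | $x_2,x_3$ | $x_1,x_3$ | $x_1,x_2$ | $x_1,x_4$ |

Taking $x_2$ in position $2$ as the reference again gives a switch.

**Step 4: a gadget for Type I with $b=2$.** We adapt the idea of paths with forbidden pairs [12]. Let $h=n-t\ge2$, so that the question is whether $G$ has an independent set of size $h$. Say that $(j,u),(j',v)\in\{1,\dots,h\}\times V$ *conflict* if $j\ne j'$ and either $u=v$ or $uv\in E$.

For each $j$, create two *terminals*. For each $v\in V$, join them by a path, the *route* $(j,v)$. The routes are internally disjoint. Each route is a concatenation of two-edge *segments*, one for each of the $4(h-1)$ routes with which it conflicts. Let $X$ consist of all nodes of all routes, so that $|X|=O(n^3)$.

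For each conflicting pair, let $y,x,y'$ and $z,x',z'$ be its two segments, with middle nodes $x$ and $x'$. Add switches on
$$(y,x,x',z)\qquad\text{and}\qquad(y',x,x',z').$$
Prescribe the reference lead $2n\alpha_1+1$ for the terminals and $2n\alpha_1$ for the other nodes. Each node is one of the four named candidates of at most $n$ switches, so all leads stay positive and $O(n)$.

The sum $S=\sum_{x\in X}g_x$ is even and does not depend on the extension. Put $\theta=S/2-|X|$. Since $\kappa(g)=\lceil g/2\rceil-1$, we have $\sum_X\kappa(g_x)\le\theta$ exactly when all leads in $X$ are even. This happens exactly when the symmetric difference of all flip sets is the set of terminals.

Suppose that it happens. The middle nodes $x,x'$ of a conflicting pair can be flipped only by that pair's two switches. These two switches therefore flip the same subset of $\{x,x'\}$. That subset determines each flip set, so their combined effect is $\emptyset$, $\{y,y'\}$ or $\{z,z'\}$. In the last two cases, call the corresponding segment *used*.

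A node shared by two consecutive segments of a route is flipped an even number of times. So the segments of a route are either all used or all unused. Each terminal is flipped an odd number of times, so for each $j$ some route $(j,v_j)$ is used. Conflicting routes cannot both be used. Hence $v_1,\dots,v_h$ are distinct and independent.

Conversely, let $\{v_1,\dots,v_h\}$ be independent. The routes $(j,v_j)$ do not conflict, so we can use all their segments and leave the other switches at their reference extensions. This flips exactly the terminals. Property 3 follows, and the proof is complete. ∎

We now treat maximin and Copeland with a single construction. The link between maximin manipulation and cycles in digraphs goes back to Xia et al. [21].

Let $H$ be a digraph without loops or antiparallel arcs. Some vertices are declared *free*. Each arc $a$ is *heavy*, with $\sigma(a)=0$, or *light*, with $\sigma(a)=1$. We are also given integers $t$ and $\ell$ in unary, and disjoint *groups* of heavy arcs. The arcs in the groups must together form an induced matching: they have distinct endpoints, and no other arc joins two of these endpoints.

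Let $X_i$ and $W_i$ be the sets of tails and heads of group $i$. Define a partial vote by $X_i\succ W_j$ for all $i\ne j$, with all other candidates below these in a fixed order. Take $t$ copies of it.

An extension of one copy *reverses* a group arc if it ranks the head above the tail. It can reverse no group arc, and it can reverse all of any one group. It cannot reverse arcs $(x,w)$ and $(x',w')$ from different groups, since that would give $w\succ x\succ w'\succ x'\succ w$.

For a group arc $a$, let $\rho(a)$ be the number of copies that reverse it. For every other arc put $\rho(a)=0$; the order of its endpoints is fixed in the partial vote. Let $N(a)$ be the number of manipulators who rank the tail of $a$ above its head. Call $a$ *met* if
$$e(a):=N(a)-\ell+\sigma(a)-\rho(a)\ge0.$$
In particular, a reversed arc is never met.

**Lemma 4.** *For each of maximin and Copeland, we can add $c$, dummy candidates and complete votes in polynomial time so that the following hold in every extension.*

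1. *If $c$ wins, then every non-free vertex has a met incoming arc.*
2. *If every non-free vertex has a met incoming arc, all manipulators rank $c$ first, and no light arc has $N(a)=\ell$, then $c$ wins.*

*Proof.* Fix a reference extension that reverses no group arc. By McGarvey's construction [19], added complete votes can give it any polynomially bounded antisymmetric margins that all have the same parity. Passing to another extension and adding the manipulators changes any margin by at most $\ell+2t$. For an arc $a=(x,w)$, the change in $D(x,w)$ is $2N(a)-\ell-2\rho(a)$. Put $M=\ell+2t+4$.

*Maximin.* Add dummies $d_1,d_2,d_3$, and prescribe the following even margins:

* $D(x,w)=M-\ell+2\sigma(a)$ for each arc $a=(x,w)$;
* $D(d_1,c)=M+\ell-2$;
* $D(d_1,d_2)=D(d_2,d_3)=D(d_3,d_1)=M+\ell$;
* $D(d_1,f)=M+\ell$ for each free vertex $f$;
* $0$ for all remaining pairs.

The final margin along an arc $a$ is $M+2e(a)$. The final score of $c$ is at most $2-M$, with equality if all manipulators rank $c$ first. Dummies, free vertices, and vertices with a met incoming arc have score at most $-M$.

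Any other vertex has margin at least $2-M$ against its in-neighbours, at least $M-2\ell-2t$ against its out-neighbours, and at least $-\ell-2t$ against the rest. Its score is thus at least $2-M$. Both claims follow.

*Copeland.* Prescribe $D(x,w)=2\sigma(a)-\ell$ for each arc $a=(x,w)$. Give all other pairs margin $\pm M$, so that their outcomes cannot change. The final margin along $a$ is $2e(a)$. So the head defeats the tail exactly when $a$ is not met. The tail defeats the head only when $a$ is light and $N(a)=\ell$.

It remains to choose the signs. Let $H$ have $\nu$ vertices, and add a set $Z$ of $2\nu+3$ dummies forming a regular tournament. Let $c$ defeat all of $Z$ and lose to all vertices of $H$, so that its score is $|Z|$. Decide nonadjacent pairs of $H$ arbitrarily. Let each vertex defeat just enough dummies that, when no arc is met, its score is $|Z|$ if it is not free and $|Z|-1$ if it is free. Every dummy has score at most $2\nu+1<|Z|$.

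A non-free vertex without a met incoming arc has score at least $|Z|$, which proves claim 1. Under the hypotheses of claim 2, no vertex gains a point and every non-free vertex loses at least one. So $c$ wins. ∎

**Theorem 3.** *AM with one manipulator is coNP-complete for maximin and for Copeland.*

*Proof.* Membership follows from Proposition 1. Given a Vertex Cover instance $(G,t)$, build $H$ with all arcs heavy. Start with a free vertex $f$, two further vertices $z,y$, and the arc $z\to y$. For each edge $uv$, add five new vertices with the arcs
$$f\to x\to w\to o\to x'\to w'\to z,\qquad y\to w,\qquad y\to w'.$$
Put $x\to w$ in the group of $u$, and $x'\to w'$ in the group of $v$. Apply Lemma 4 with $\ell=1$.

An extension is viable exactly when every vertex is reachable from $f$ along arcs with $\rho=0$. Indeed, if $c$ wins, then following met arcs backwards moves up the manipulator's ballot, and so ends at $f$. Conversely, the manipulator can rank $c$ first and then the vertices in breadth-first order.

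If one of the displayed paths from $f$ to $z$ has no reversed arc, then $z$ and $y$ are reachable, and hence so is every vertex. Otherwise $z$ is unreachable. So a nonviable extension exists exactly when at most $t$ groups meet all these paths, that is, when $G$ has a vertex cover of size at most $t$. ∎

The next reduction uses the Dynamic Hamiltonian Circuit problem, which Ko and Lin [18] proved $\Pi_2^p$-complete. Its input is a graph $G=(V,E)$ and a set $B\subseteq E$. The question is whether $G-F$ has a Hamiltonian cycle for every $F\subseteq B$ with $|F|\le|B|/2$.

**Theorem 4.** *AM is $\Pi_2^p$-complete for maximin and for Copeland.*

*Proof.* Let $\ell=|V|\ge3$ and $t=\lfloor|B|/2\rfloor$. The digraph $H$ contains $V$ and has no free vertices. For each ordered pair $(u,v)$ with $uv\in E$, add three vertices and the arcs
$$u\to x_{uv}\to w_{uv}\to v,\qquad v\to y_{uv}\to w_{uv}.$$
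Only the arcs $u\to x_{uv}$ are light. Each edge $uv\in B$ has a group, consisting of $x_{uv}\to w_{uv}$ and $x_{vu}\to w_{vu}$. Apply Lemma 4.

Suppose that $(G,B)$ is a yes-instance, and take any extension. Let $F$ be the set of edges whose groups contain a reversed arc. Then $|F|\le t$. An oriented Hamiltonian cycle of $G-F$ gives a directed cycle $\Gamma$ in $H$ through all of $V$. It has exactly $\ell$ light arcs and no reversed arc.

Manipulator $i$ ranks the following in order:

1. the candidate $c$;
2. the vertices of $\Gamma$ in cyclic order, starting at the head of its $i$th light arc;
3. all $y$-vertices;
4. the $w$-vertices outside $\Gamma$;
5. the dummies.

The $x$-vertices outside $\Gamma$ go immediately after $c$ in the first ballot, and last in all other ballots.

Every light arc now has $N=\ell-1$ and is met. All arcs of $\Gamma$ are met. So are all arcs $v\to y_{uv}$, and the arcs $y_{uv}\to w_{uv}$ with $w_{uv}\notin\Gamma$. Every vertex thus has a met incoming arc, and $c$ wins by Lemma 4.

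Conversely, suppose that every extension is viable. Given $F\subseteq B$ with $|F|\le t$, take an extension that reverses all groups of $F$, together with winning ballots. Every vertex has a met incoming arc, so the met arcs contain a simple directed cycle $\Gamma$.

Each ballot ranks the head above the tail for at least one arc of $\Gamma$. No ballot does this for a met heavy arc, and at most one does it for each met light arc. So $\Gamma$ has at least $\ell$ light arcs. Their tails are distinct vertices of $V$. Hence $\Gamma$ leaves every $u\in V$ along a path $u\to x_{uv}\to w_{uv}\to v$, and $uv\notin F$ because the middle arc is met. This gives a Hamiltonian cycle of $G-F$. ∎

**Theorem 5.** *AM is coNP-complete for Bucklin, even with one manipulator.*

*Proof.* Membership follows from Proposition 1. Take a Vertex Cover instance with $E\neq\emptyset$. We may assume $n=2t+4$. Indeed, adding an isolated vertex raises $n-2t$ by one, while adding a triangle and increasing $t$ by two lowers it by one.

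Put $L=t+2$, and take the candidates $V\cup\{c\}$. For each edge $uv$, split $V\setminus\{u,v\}$ into two ordered lists $Y,Y'$ of length $L-1$, and add the votes
$$Y\succ\{u,v\}\succ Y'\succ c\qquad\text{and}\qquad Y'\succ c\succ Y\succ u\succ v.$$
Only the order of $u$ and $v$ in the first vote is undetermined.

With the manipulator there are $2|E|+1$ votes, so the threshold is $|E|+1$. Without her, $c$ is in position $L$ exactly $|E|$ times and is never higher. A vertex is in the top $L$ exactly $|E|-j$ times, where $j$ counts the undetermined pairs in which it is ranked lower. Let $U$ be the set of vertices with $j\ge1$.

We may assume that the manipulator ranks $c$ first, which gives $c$ Bucklin score $L$. Then $c$ wins exactly when her next $L-1$ candidates all lie in $U$. So the extension is nonviable exactly when $|U|\le L-2=t$. The set $U$ is always a vertex cover, and some extension places it inside any given cover. ∎

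## 5 Polynomial Time Algorithms for the AM Problem

For a tame vector, every item has size $1$ or $2$. Let $p$ and $q$ be the numbers of twos and ones among $\alpha_2,\dots,\alpha_m$. Put $\beta_w=g_w-1$, the largest number of points that $w$ may receive.

**Lemma 5.** *For a tame vector, an extension is viable if and only if all $\beta_w\ge0$ and*
$$\sum_w\min(\ell,\lfloor\beta_w/2\rfloor)\ge p\ell,\tag{2}$$
$$\sum_w\min(\ell,\beta_w)\ge(p+q)\ell,\tag{3}$$
$$\sum_w\min(2\ell,\beta_w)\ge(2p+q)\ell.\tag{4}$$

*Proof.* Necessity follows from Lemma 1 by counting twos, items and points, respectively.

For sufficiency, note that a rival $w$ can take any number $x\le\min(\ell,\lfloor\beta_w/2\rfloor)$ of twos. It then has room for $\min(\ell-x,\beta_w-2x)$ ones. Put
$$f_w=\min(2\ell,\beta_w)-\min(\ell,\beta_w)\le\min(\ell,\lfloor\beta_w/2\rfloor).$$
Each of the first $f_w$ twos reduces the room for ones by one, and each later two reduces it by two.

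By (2), we can place all $p\ell$ twos. Do so using the cheaper places first, and let $f=\sum_w f_w$. If $p\ell\le f$, the remaining room is $\sum_w\min(\ell,\beta_w)-p\ell$, which is at least $q\ell$ by (3). Otherwise it is
$$\sum_w\min(\ell,\beta_w)-f-2(p\ell-f)=\sum_w\min(2\ell,\beta_w)-2p\ell,$$
which is at least $q\ell$ by (4). ∎

**Theorem 6.** *For every tame scoring rule, AM can be solved in time $m^{O(\omega(m))}$ times a polynomial in the input size. In particular, AM is in P for tame rules of bounded width, including plurality and $k$-approval for constant $k$.*

*Proof.* The scores given by a vote depend only on its first $\omega$ positions. For each partial vote, we list the at most $m^\omega$ sequences that can fill these positions. A sequence can do so exactly when it lists each of its members after all of that member's predecessors in the partial order.

Different votes are extended independently. We can therefore minimize any linear function of the scores over all extensions, by treating each vote separately. First minimize each $\beta_w$, and reject if a minimum is negative. From now on, $\beta_w\ge0$ in all extensions.

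Each of (2)–(4) has the form $\sum_w\min(L,\psi(\beta_w))\ge R$, with $\psi\ge0$ and $R\le(\omega-1)L$. It fails in some extension exactly when, for some set $T$ of rivals,
$$L|T|+\min_{\text{extensions}}\ \sum_{w\notin T\cup\{c\}}\psi(\beta_w)<R.$$
Such a set has $|T|<\omega$, so we can try them all. For (3) and (4), the function to be minimized is linear.

It remains to treat (2) when $p>0$. In this case, exactly one position has an odd score. Let $n_x$ be the number of votes of the extension with $x$ in that position. Then
$$2\lfloor\beta_w/2\rfloor=\beta_w-(\beta_w\bmod2),\qquad \beta_w\equiv n_c+n_w+\ell\alpha_1-1\pmod 2.$$

For a partial vote $v$ and a candidate $x$, let $C(v,x)$ be the least contribution of $v$ to $\sum_{w\notin T\cup\{c\}}(s(c)-s(w))$ among its extensions with $x$ in the odd position. Put $C(v,x)=\infty$ if there is no such extension.

Try both parities of $n_c$. Once this parity is fixed, twice the objective is, up to an additive constant,
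$$\sum_v C(v,\phi(v))+\sum_x\pi_x\bigl(|\phi^{-1}(x)|\bmod2\bigr),\tag{5}$$
to be minimized over all maps $\phi$ from votes to candidates. The functions $\pi_x$ are as follows.

* For a rival $w\notin T$, the value of $\pi_w$ is $-1$ on the parity that makes $\beta_w$ odd, and $0$ on the other.
* For $w\in T$, we take $\pi_w=0$.
* The value of $\pi_c$ is $0$ on the chosen parity, and a prohibitively large integer on the other.

We minimize (5) by the standard reduction of parity constraints to matching. Form a graph whose nodes are the votes and the candidates. Join two votes $v,v'$ by an edge of weight $\min_x\bigl(C(v,x)+C(v',x)\bigr)$. Join a vote $v$ to a candidate $x$ by an edge of weight $C(v,x)+\pi_x(1)-\pi_x(0)$. Omit edges of infinite weight.

A matching that covers all votes defines a map $\phi$. Two matched votes go to a candidate attaining the minimum in their edge weight, and a vote matched to $x$ goes to $x$. Then $|\phi^{-1}(x)|$ is odd exactly when $x$ is matched. So (5) equals the weight of the matching plus $\sum_x\pi_x(0)$.

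Conversely, given $\phi$, pair up the votes in each $\phi^{-1}(x)$, and match any leftover vote to $x$. The weight of this matching plus $\sum_x\pi_x(0)$ is at most (5).

A minimum-weight matching covering all votes therefore minimizes (5), and it can be found in polynomial time [10]. By Lemma 5, we accept exactly when none of (2)–(4) can fail. ∎

The hardness of $k$-veto in Theorem 1 requires a growing coalition.

**Theorem 7.** *For constant $k$ and $\ell$, AM is in P for $k$-veto.*

*Proof.* A rival $w$ must be vetoed at least $r_w=\max(0,s(w)-s(c)+1)$ times. By Lemma 1, an extension is viable exactly when all $r_w\le\ell$ and $\sum_w r_w\le k\ell$. The second condition fails exactly when some set $W$ of at most $k\ell+1$ rivals has
$$\sum_{w\in W}\bigl(s(w)-s(c)+1\bigr)>k\ell.$$
So it suffices to maximize polynomially many linear functions of the scores. We do this vote by vote, listing the possible contents of the last $k$ positions. ∎

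We now combine the results on scoring rules. The Exponential Time Hypothesis (ETH) implies that Vertex Cover on $n$ vertices cannot be solved in time $2^{o(n)}$ [17].

**Corollary 1.**

1. *For a pure scoring rule of bounded width, AM is in P if the rule is tame, and coNP-complete otherwise.*
2. *Assume ETH. For a pure scoring rule with $\omega(m)=m^{o(1)}$, AM is coNP-hard if and only if the rule is not tame.*
3. *Assume ETH. For $\lceil(\log_2m)^2\rceil$-approval, which is pure for large $m$, AM is neither in P nor coNP-hard.*

*Proof.* For bounded width, the condition of Lemma 1 can be tested in polynomial time by dynamic programming, as in [15]. One processes the rivals in turn and records how many items of each position have been placed, which gives at most $(\ell+1)^{\omega-1}$ states. So AM is in coNP, and part 1 follows from Theorems 2 and 6.

For a tame rule with $\omega(m)=m^{o(1)}$, Theorem 6 solves instances of size $I$ in time $2^{I^{o(1)}}$. If AM were coNP-hard, Vertex Cover would be solvable in time $2^{n^{o(1)}}$. Together with Theorem 2, this proves part 2.

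The rule in part 3 is tame, so by part 2 its AM problem is not coNP-hard. For large $n$, Lemma 3 applies with $m=2^{\lceil\sqrt{n+3}\,\rceil}$. A polynomial algorithm for AM would therefore solve Vertex Cover in time $2^{O(\sqrt n)}$. ∎

## 6 Conclusion

Deciding whether every extension is viable has a complexity pattern unlike that of weak or strong manipulation. It is hard for veto, where both of those problems are easy. It is easy for $k$-approval, where weak manipulation is hard. Among pure scoring rules of bounded width, its complexity is decided by the second entry of the score vector and the number of odd entries.

Several questions remain open. We have not determined which tame rules of unbounded but subpolynomial width admit polynomial algorithms. We do not know whether AM is $\Pi_2^p$-complete for Borda, or whether Theorem 4 holds with two manipulators. Finally, Theorem 7 shows that the classification changes when the coalition size is fixed, and we have not found the full boundary in that setting.
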